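\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\par\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\par}

\def\m#1{\boldsymbol{#1}}
\def\norm#1{\left\|#1\right\|}
\def\fro#1{\left\|#1\right\|_{\mathrm F}}
\def\bC{\mathbb{C}}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\cT{\mathcal{T}}
\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cV{\mathcal{V}}
\def\cZ{\mathcal{Z}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\md}{md}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Worst-Case Rates of Frequency Estimation on a\\ Uniform Linear Array with One Failed Sensor}
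\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a complete uniform linear array, identifiable frequencies are estimated by forward-backward spatial-smoothing ESPRIT with an error of order $\eta=\max\{\sigma,\sigma^2\}/\sqrt L$, where $\sigma^2$ is the noise variance and $L$ the number of snapshots. We determine how much of this guarantee can be retained, by any method, when one sensor at a known position delivers no data. For $K$ Gaussian sources with arbitrary covariance in white Gaussian noise, each identifiable configuration has an exponent $\mu\ge1$ such that the local minimax error is of order $\eta^{1/\mu}$. We prove that the worst exponent over all array sizes is $2^{\Theta(\sqrt K)}$. For an array of $K+P$ positions with $3\le P\le K/40$, the logarithm of the worst exponent is of order $\log\binom{P+\lfloor K/P\rfloor}{P}$. The lower bound is an explicit construction with equispaced frequencies and a singular source covariance. It yields two identifiable configurations for which, at a fixed noise level, localization to a small fixed fraction of the source spacing takes $2^{2^{\Omega(\sqrt K)}}$ snapshots. The upper bound combines minimal interpolation bases with a multihomogeneous \L{}ojasiewicz inequality.
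\end{abstract}

\section{Introduction}

A uniform linear array (ULA) turns direction finding into the estimation of a few frequencies from equispaced samples. Its shift structure is the basis of ESPRIT \cite{roy}, and of spatial smoothing, which allows subspace methods to handle coherent sources \cite{pillai}. Sensors do fail, however. This paper asks how much of the theory of the ULA depends on all of them being present.

Let the positions be $0,\dots,N-1$, and let $\Omega$ be the set of working sensors. The data consist of $L$ snapshots,
\begin{equation}
\m Y=\m A_\Omega\m S+\m E. \label{eq:model}
\end{equation}
Here $\cT=\{f_k\}_{k=1}^K\subset[0,1)$ is a set of distinct frequencies, $z_k=e^{\ii2\pi f_k}$, and $\m A=\m A(\cT)$ is the $N\times K$ matrix with entries $z_k^n$. The subscript $\Omega$ selects rows. The sources $\m S$ have covariance $\m\Sigma$, which may be singular, and the noise $\m E$ has variance $\sigma^2$. We call $(\cT,\m\Sigma)$ a \emph{scene} and write
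\begin{equation}
\eta=\frac{\max\{\sigma,\sigma^2\}}{\sqrt L},\qquad P=N-K .
\end{equation}
Thus $P$ is the number of subarrays of length $K+1$ in the complete array.

For the complete array, Yang \cite[Theorem 15]{yang} proved that forward-backward spatial-smoothing (FBSS) ESPRIT has error at most $C\eta$ with high probability, provided that the smoothed source covariance is positive definite and $L$ exceeds an explicit threshold. The coefficient $C$ is continuous in the scene. Positive definiteness is equivalent to identifiability of the frequencies (see \cite{bresler,yang} and Proposition \ref{prop:complete}). The complete ULA therefore has no intermediate cases: either the frequencies are not determined at all, or they can be estimated at rate $L^{-1/2}$.

One might hope to keep this dichotomy after a sensor fails, perhaps with a better algorithm or a slightly slower rate. Our main result shows how large the loss can be.

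\begin{theorem}[Informal] \label{thm:informal}
Suppose that one sensor at a known position fails, that the sources are Gaussian with arbitrary covariance, and that the noise is white Gaussian. Every identifiable scene has an exponent $\mu\ge1$ such that the minimax error over a shrinking neighborhood of the scene is of order $\eta^{1/\mu}$. The supremum of $\mu$ over all array sizes, failed positions and identifiable scenes with $K$ sources is $2^{\Theta(\sqrt K)}$.
\end{theorem}

At a fixed noise level, the worst-case rate thus falls from $L^{-1/2}$ to $L^{-2^{-\Theta(\sqrt K)}}$. Closely spaced sources play no part in this. Our basic examples have equispaced frequencies, separated by more than the Rayleigh length $1/N$, and satisfy $\sigma_K(\m A_\Omega)\ge\sqrt K$. The difficulty lies in their source covariance, which is singular and specially chosen. We make no claim that such scenes are typical.

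Both halves of the proof start from one observation. On the complete array, the coefficients of an annihilating polynomial satisfy linear equations. A failed sensor adds one unknown sample for each independent signal component, and these unknowns multiply the coefficients. We use the resulting products to encode a chain of repeated squarings in the source covariance. The array has room for about $P$ variables, and each multiplication uses about $P$ coefficients. Balancing $P$ against $K/P$ gives a chain with length of order $\sqrt K$. Conversely, we show for every covariance that the unknown samples are governed by only $O(1+K/P)$ parameters, which forces the same balance.

\subsection{Relations to Prior Art}

Identifiability with coherent sources is studied in \cite{bresler,wax}, and its relation to spatial smoothing in \cite{yst}. For noncoherent sources, finite-sample bounds for ESPRIT are given in \cite{li}, and Huang and Liu \cite{huang} have improved the dependence of the bound of \cite{yang} on the frequency separation under a condition on the noise level. The Hadamard product that governs spatial smoothing has received new eigenvalue bounds in \cite{horn,luo}. These results concern the coefficient of $L^{-1/2}$ on a complete array. With missing samples, recovery is guaranteed under random sampling together with separation or incoherence conditions \cite{tang,chen}. Such sufficient conditions do not describe what identifiability alone implies.

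Fractional rates are familiar when sources collide. For a cluster of $K$ sources, the critical separation is the power $1/(2K-1)$ of the noise level \cite{batenkov}, and related exponents occur in finite mixtures \cite{heinrich}. The effect of degenerate source phases on the Bayes risk of a cluster is determined in \cite{wen}. The exponents in these works grow linearly with the number of components. Ours grow faster than every polynomial, although the sources are separated.

It is known in general that an identifiable Gaussian model can have singular Fisher information \cite{hochwald}, and that this can slow down estimation \cite{rotnitzky}. Our passage from an exponent to a rate is the standard modulus-of-continuity argument \cite{donoho}. The contribution here is the size of the exponent. We are not aware of an earlier determination of its growth for an array with missing sensors.

Several tools are borrowed. The polynomial parametrization is that of \cite{iqml}. Chains of powers are the classical examples of large \L{}ojasiewicz exponents \cite{kollar}, and encoding arithmetic in a constrained geometric problem is the idea behind universality theorems such as \cite{mnev}. The interpolation basis in Lemma \ref{lem:param} is built by the usual iteration for such bases \cite{vanbarel,beckermann}. Lemma \ref{lem:loj} adapts the critical-curve approach to \L{}ojasiewicz inequalities \cite{gwozdziewicz} to several groups of variables. Applied directly to our $K$ unknown frequencies, the general inequalities of \cite{kollar,gwozdziewicz} give only $\mu\le2^{O(K)}$.

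\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\fro{\cdot}$ for the Frobenius norm, $\sigma_j(\cdot)$ for the $j$th largest singular value, and $\dag$ for the pseudo-inverse. The standard basis of $\bC^N$ is $\m e_0,\dots,\m e_{N-1}$, and $\m A_P$ consists of the first $P$ rows of $\m A$. A polynomial is identified with its coefficient sequence, extended by zeros in both directions. The matched distance $\md(\cT,\cT')$ is the largest wrap-around distance between paired frequencies, minimized over pairings. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the scene and the array unless they are called absolute. They never depend on $\sigma$ or $L$. Constants in growth rates such as $2^{\Theta(\sqrt K)}$ are absolute.

\subsection{Organization}

Section \ref{sec:exponent} defines the exponent, and Section \ref{sec:rate} shows that it determines the error rate. Sections \ref{sec:lower} and \ref{sec:upper} bound it from below and above. Section \ref{sec:worst} draws the consequences for stability and resolution, and Section \ref{sec:examples} gives explicit examples. The longer proofs are in the Appendix.

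\section{Identifiability and the Stability Exponent} \label{sec:exponent}

\subsection{Assumptions}

We use the statistical model of \cite{yang}, with $K$ known.
\begin{itemize}
\item[\textbf{A1:}] The noise samples are independent $\mathcal{CN}(0,\sigma^2)$ variables, with $\sigma>0$.
\item[\textbf{A2:}] The source snapshots are independent $\mathcal{CN}(\m0,\m\Sigma)$ vectors, with $\m\Sigma\ge\m0$.
\item[\textbf{A3:}] The sources are independent of the noise.
\end{itemize}
Unless the array is said to be complete, $\Omega=\{0,\dots,N-1\}\setminus\{m\}$ for a known $m$, and $P\ge2$.

Factor $\m\Sigma=\m G\m G^H$, let $\m X=\m A\m G$, and define the misfit of a set $\cT'$ of $K$ distinct frequencies by
\begin{equation}
\delta(\cT')=\min_{\m G'}\fro{\m X_\Omega-\m A_\Omega(\cT')\m G'}. \label{eq:delta}
\end{equation}
It does not depend on the choice of $\m G$, which may have any number of columns.

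\begin{definition}
The scene is \emph{identifiable} if $\delta(\cT')>0$ for every $\cT'\ne\cT$.
\end{definition}

Equivalently, no scene with other frequencies has the same data covariance. In an identifiable scene $\m G$ has no zero row, since the frequency of a silent source could be moved freely.

\subsection{A Polynomial Description}

Call $q(z)=\sum_{j=0}^Kq_jz^j$ \emph{symmetric} if $q_{K-j}=\overline{q_j}$ for all $j$. For each $\cT'$ there is a symmetric polynomial with $|q_0|=1$ that vanishes at $e^{\ii2\pi f}$ for $f\in\cT'$. It is unique up to sign, and we call it the \emph{filter} of $\cT'$. Let $\m H_q$ be the $P\times N$ matrix with entries $q_{n-p}$, where $0\le p<P$ and $0\le n<N$. Then
\begin{equation}
\m H_q\,(1,z,\dots,z^{N-1})^T=q(z)\,(1,z,\dots,z^{P-1})^T. \label{eq:filter}
\end{equation}
Define
\begin{equation}
\rho(q)=\min_{\m t}\fro{\m H_q\m X-\m H_q\m e_m\m t^T}. \label{eq:rho}
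\end{equation}
The vector $\m t$ accounts for the missing samples, and $\rho$ does not depend on row $m$ of $\m X$.

\begin{lemma} \label{lem:rho}
If $q$ is the filter of $\cT'$, then $\sigma_P(\m H_q)\,\delta(\cT')\le\rho(q)\le\norm{\m H_q}\delta(\cT')$. In particular, $\rho(q)\asymp\delta(\cT')$ uniformly in $\cT'$.
\end{lemma}
\begin{pf}
The coefficients of a filter are bounded by $2^K$, and the first $P$ columns of $\m H_q$ form a triangular matrix with diagonal entries $q_0$. Hence the singular values of $\m H_q$ are uniformly bounded above and below. By \eqref{eq:filter}, its kernel is the range of $\m A(\cT')$. Finally, $\delta(\cT')$ is the minimum over $\m t$ of the distance from $\m X-\m e_m\m t^T$ to the matrices with columns in this kernel.
\end{pf}

Let $q^\circ$ be the filter of $\cT$, and let $\cV$ be a complement of $\bR q^\circ$ in the real space of symmetric polynomials. For symmetric $q$, the function $e^{-\ii\pi Kf}q(e^{\ii2\pi f})$ is real. As the zeros of $q^\circ$ are simple, $q^\circ+v$ has $K$ simple zeros on the unit circle for small $v\in\cV$. They define a frequency set $\cT_v$. The map $v\mapsto\cT_v$ is smooth, and rescaling the filter gives it a smooth inverse near $\cT$. Therefore $\md(\cT_v,\cT)\asymp\norm v$, and both are comparable to the distance between the two filters when their signs are matched. Put
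\begin{equation}
\cH v=\m H_v\m X=\m A_P\diag\big(v(z_1),\dots,v(z_K)\big)\m G,\qquad \m w(v)=\m H_{q^\circ+v}\m e_m . \label{eq:Hw}
\end{equation}
The map $\cH$ is real-linear and $\m w$ is real-affine. Since $\m H_{q^\circ}\m X=\m0$, we have for small $v$
\begin{equation}
\delta(\cT_v)\asymp\rho(q^\circ+v)=\min_{\m t}\fro{\cH v-\m w(v)\m t^T}. \label{eq:local}
\end{equation}

\begin{lemma} \label{lem:mu}
For an identifiable scene, $\cH$ is injective on $\cV$, $\m w(0)\ne\m0$, and $\m A_\Omega$ has full column rank. Moreover, there is a unique number $\mu\ge1$ with the following properties:
\begin{enumerate}
\item $\delta(\cT')\ge c\,\md(\cT',\cT)^\mu$ for all $\cT'$ near $\cT$;
\item for all small $s>0$ there is a set $\cT^{(s)}$ with $\md(\cT^{(s)},\cT)\asymp s$ and $\delta(\cT^{(s)})\le Cs^\mu$.
\end{enumerate}
\end{lemma}
\begin{pf}
Injectivity follows from \eqref{eq:local} with $\m t=\m0$. Next, $\m w(0)=\m0$ means that $\m e_m$ is in the range of $\m A$, that is, that the columns of $\m A_\Omega$ are dependent. One frequency would then be redundant and could be moved, contrary to identifiability. Hence $\rho(q^\circ+v)$ is continuous and semialgebraic near $v=0$. Its minimum over $\norm v=s$ is a positive semialgebraic function of small $s>0$, bounded by $Cs$. By its Puiseux expansion \cite{bcr}, this function equals $cs^\mu(1+o(1))$ for some $\mu\ge1$. Both properties follow, and together they determine $\mu$.
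\end{pf}

We call $\mu$ the \emph{exponent} of the scene.

\subsection{Cases with Exponent One}

The same definitions apply to a complete array with $N\ge K+1$, on setting $\m t=\m0$. The first statement below is known in substance \cite{bresler,yang}. We include it to show where completeness is used.

\begin{proposition} \label{prop:complete}
\begin{enumerate}
\item On a complete array, every identifiable scene has $\mu=1$, and its FBSS source covariance with subarray length $K+1$ is positive definite.
\item With one failed sensor and $N\ge4K$, every identifiable scene has $\mu=1$.
\end{enumerate}
\end{proposition}
\begin{pf}
On a complete array, \eqref{eq:local} reads $\delta(\cT_v)\asymp\fro{\cH v}$ with $\cH$ linear and injective, so $\mu=1$. The noiseless FBSS data covariance annihilates $\overline q$ exactly when $\m H_q\m X=\m H_{q^*}\m X=\m0$, where $q^*_j=\overline{q_{K-j}}$. These $q$ form a complex space closed under $q\mapsto q^*$. It is spanned by its symmetric elements, which are multiples of $q^\circ$. The covariance thus has rank $K$, which proves the first statement.

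If $N\ge4K$, there are $2K$ consecutive working sensors, and $\delta$ is at least the misfit on this complete subarray. For that subarray the map in \eqref{eq:Hw} is injective, because $\m A_K$ is invertible and $\m G$ has no zero row.
\end{pf}

\section{Error Bounds in Terms of the Exponent} \label{sec:rate}

Fix an identifiable scene and a $K\times K$ factor $\m G$. Let $\cN_\eta$ be the set of scenes $(\cT',\m G'\m G'^H)$ with $\m G'\in\bC^{K\times K}$ such that
\begin{equation}
\norm{\m G'}\le2\norm{\m G},\qquad \fro{\m A_\Omega(\cT')\m G'-\m X_\Omega}\le\eta .
\end{equation}
This neighborhood contains the given scene. Given a power bound $\beta$, the \emph{covariance-fitting estimator} is the frequency part of any minimizer of
\begin{equation}
\norm{\tfrac1L\m Y\m Y^H-\m A_\Omega(\cT_1)\m\Sigma_1\m A_\Omega(\cT_1)^H-\tau\m I} \label{eq:fit}
\end{equation}
over $\tau\ge0$, $\m0\le\m\Sigma_1\le\beta\m I$, and lists $\cT_1$ of $K$ not necessarily distinct frequencies.

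\begin{theorem} \label{thm:rate}
Assume A1--A3, and let the scene be identifiable with exponent $\mu$.
\begin{enumerate}
\item Let $0<\alpha<1$, $\beta\ge6\norm{\m\Sigma}$ and $L\ge8K^2/\alpha$. Under every scene in $\cN_\eta$, the covariance-fitting estimator has matched error at most $C\eta^{1/\mu}$ with probability at least $1-\alpha$. Here $C$ may also depend on $\alpha$ and $\beta$.
\item If $\eta$ is below a threshold depending only on the scene and the array, then $\cN_\eta$ contains a second scene with the following property. Every estimator, even one that knows $\sigma$, has matched error at least $c\eta^{1/\mu}$ with probability at least $1/3$ under one of the two scenes. The second scene tends to the first as $\eta\to0$, and it is identifiable if $\m w(0)$ has a zero entry.
\end{enumerate}
\end{theorem}
\begin{pf} See Appendix \ref{app:rate}. \end{pf}

\begin{remark}
A lower bound has to involve more than one scene, since a constant estimator is exact for a single scene. Theorem \ref{thm:rate} excludes every high-probability guarantee $C\eta^\gamma$ with $\gamma>1/\mu$ whose coefficient is locally bounded, as the coefficient in \cite{yang} is. It does not address coefficients that blow up near the scene. See \cite{heinrich} for this distinction.
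\end{remark}

\section{Scenes with Large Exponents} \label{sec:lower}

Suppose that sensor $m=P-2$ fails. By \eqref{eq:rho}, a column $\m x$ of $\m X$ requires $\m H_q\m x$ to be a multiple of
\begin{equation}
\m H_q\m e_m=(q_{P-2},\dots,q_1,q_0,0)^T. \label{eq:hole}
\end{equation}
When $\m x$ is sparse, $\m H_q\m x$ combines a few windows of the sequence $q$. The requirement then says that certain coefficients of $q$ are products of others. We choose the columns so that, taken together, they express
\begin{equation}
s_2=s_1^{d+1},\quad s_3=s_2^{d+1},\quad\dots,\quad 0=s_\ell^{d+1}. \label{eq:chain}
\end{equation}
This system has only the zero solution, but it can be satisfied up to an error $s^{(d+1)^\ell}$ with $s_1=s$.

\begin{theorem} \label{thm:construct}
Let $P\ge3$, and let $\ell,d\ge1$ be integers satisfying one of the conditions
\begin{align}
\ell\le P-2\quad&\text{and}\quad K\ge12P(\ell d+1), \label{eq:C1}\\
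\ell d\le P-2\quad&\text{and}\quad K\ge20P(\ell+1). \label{eq:C2}
\end{align}
\begin{enumerate}
\item If $m=P-2$, there is an identifiable scene with $f_k=\frac{2k-1}{2K}$ whose exponent is exactly $(d+1)^\ell$. Its matrix $\m X$ has entries in $\{0,\pm1\}$.
\item If $3P\le\min\{m,N-1-m\}\le K/2-2P$, there are identifiable scenes with the same exponent whose frequencies are arbitrarily close to these.
\end{enumerate}
In both cases $\m w(0)$ has a zero entry.
\end{theorem}
\begin{pf} See Appendix \ref{app:construct}. \end{pf}

The second statement covers all but at most $11P$ positions of the failed sensor. Every one of these scenes is also identifiable on the complete array. By Proposition \ref{prop:complete} and \cite{yang}, restoring the sensor restores the error $O(\eta)$ for FBSS-ESPRIT.

\section{An Upper Bound on the Exponent} \label{sec:upper}

\subsection{Parametrization of the Missing Samples}

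The vector $\m t$ in \eqref{eq:local} has one entry for each independent signal component, so it can have $K$ entries. However, $\m w\m t^T$ must be close to the space
\begin{equation}
\cL=\{\m A_P\diag(\m u)\m G:\ \m u\in\bC^K\}.
\end{equation}
The next lemma shows that this leaves $\m t$ with at most $D+1$ complex parameters, where
\begin{equation}
D=\lceil2K/P\rceil .
\end{equation}

\begin{lemma} \label{lem:param}
Let $\m G\in\bC^{K\times r}$ have no zero row. There is a finite list of pairs $(\cZ,\m M)$ with the following properties.
\begin{enumerate}
\item $\cZ\subset\bC$ is a closed axis-parallel square. The polynomial matrix $\m M(\zeta)$ has degree at most $K$, $r$ rows and at most $D$ columns, and it has full column rank on $\cZ$.
\item If $\m w\in\bC^P$ and $\m t\in\bC^r$ are unit vectors and $\m w\m t^T$ is within $\epsilon$ of $\cL$, then
\[
\norm{\m t-\m M(\zeta)\m\lambda}\le C\epsilon^{1/P}
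\]
for some pair in the list, some $\zeta\in\cZ$ and some vector $\m\lambda$.
\end{enumerate}
\end{lemma}
\begin{pf} See Appendix \ref{app:param}. \end{pf}

\subsection{A Multihomogeneous \L{}ojasiewicz Inequality}

The parameters $\m\lambda$ and $\m w$ can have very different dimensions. We therefore need an inequality that is not exponential in the larger one.

\begin{lemma} \label{lem:loj}
Let $F\ge0$ be a real polynomial in three groups of variables, of sizes $2$, $a$ and $b$, with degrees at most $2K$, $2$ and $2$ in the respective groups. Let $s$ be one of the variables. If $s=0$ at every zero of $F$ in a compact axis-parallel box, then $F\ge c|s|^\nu$ on the box, where $c>0$ depends on $F$ and the box, and
\begin{equation}
\nu=16K^2(a+b+2)^2\,4^{\min\{a,b\}}\binom{a+b}{a}. \label{eq:nu}
\end{equation}
\end{lemma}
\begin{pf} See Appendix \ref{app:loj}. \end{pf}

The two lemmas give a bound that holds for all frequencies, source covariances and failed positions.

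\begin{theorem} \label{thm:upper}
Every identifiable scene on a ULA with one failed sensor satisfies
\begin{equation}
\mu\le32PK^2(P+D+1)^2\,16^{\min\{P,D\}}\binom{2P+2D}{2P}. \label{eq:upper}
\end{equation}
\end{theorem}
\begin{pf} See Appendix \ref{app:upper}. \end{pf}

\section{Worst-Case Stability and Resolution} \label{sec:worst}

\subsection{Stability}

Let $\mu^*(K,N)$ be the supremum of the exponent over all failed positions and identifiable scenes.

\begin{theorem} \label{thm:main}
There are absolute constants $c_1,c_2>0$ for which the following hold.
\begin{enumerate}
\item If $3\le P\le K/40$ and $Q=\lfloor K/P\rfloor$, then
\begin{equation}
\binom{P+Q}{P}^{c_1}\le\mu^*(K,K+P)\le\binom{P+Q}{P}^{c_2}.
\end{equation}
\item If $K\ge108$, then
\begin{equation}
2^{\lfloor\sqrt{K/12}\rfloor-2}\le\sup_N\mu^*(K,N)\le2^{c_2\sqrt K}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{pf}
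All constants in this proof are absolute. For integers $1\le x\le y$ we have $(1+y/x)^x\le\binom{x+y}{x}\le e^x(1+y/x)^x$, so
\begin{equation}
\log\binom{x+y}{x}\asymp x\log(1+y/x). \label{eq:binom}
\end{equation}
This quantity changes by a bounded factor when $x$ and $y$ do. In the first statement $D\asymp Q$ and $K\le\binom{P+Q}{P}^2$, so the upper bound follows from \eqref{eq:upper}.

For the lower bound, put $a=P-2\ge P/3$ and $b=\lfloor Q/20\rfloor-1\ge Q/60$. Take $\ell=\min\{a,b\}$ and $d=\lfloor\max\{a,b\}/\ell\rfloor$. Condition \eqref{eq:C1} holds if $a\le b$, and \eqref{eq:C2} holds otherwise. By \eqref{eq:binom}, $\ell\log(d+1)\asymp\log\binom{P+Q}{P}$.

The lower bound in the second statement is \eqref{eq:C1} with $P=\lfloor\sqrt{K/12}\rfloor$, $\ell=P-2$ and $d=1$. For the upper bound, Proposition \ref{prop:complete} lets us assume $P<3K$. Then $PD<5K$. It remains to insert into \eqref{eq:upper} the estimates $\min\{P,D\}\le\sqrt{PD}$ and
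\[
\binom{x+y}{x}=\sum_j\binom xj\binom yj\le\sum_j\frac{(xy)^j}{(j!)^2}\le e^{2\sqrt{xy}}.
\]
\end{pf}

Theorems \ref{thm:rate} and \ref{thm:main} make Theorem \ref{thm:informal} precise. The worst exponent is at most polynomial in $K$ when $P$ is bounded or proportional to $K$, and its logarithm reaches order $\sqrt K$ when $P$ is of order $\sqrt K$. Adding sensors never increases the exponent of a given identifiable scene. The worst case can grow because further scenes become identifiable.

\subsection{Resolution}

The constants in Theorem \ref{thm:rate} depend on the scene, so the slow rate might conceivably matter only at extreme precision. The following explicit bound shows that it already matters at a fixed fraction of the source spacing.

\begin{corollary} \label{cor:res}
Assume A1--A3. Let $K\ge108$, $P=\lfloor\sqrt{K/12}\rfloor$, $m=P-2$ and $\mu=2^{P-2}$. Let $(\cT,\m\Sigma)$ be the equispaced scene constructed for Theorem \ref{thm:construct} under \eqref{eq:C1}, with $\ell=P-2$ and $d=1$. If
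\begin{equation}
L\le\sigma^2\,64^{\mu}/11, \label{eq:Lbound}
\end{equation}
then there is a second identifiable scene $(\cT',\m\Sigma')$, with separation at least $\frac{7}{9K}$ and $\tr\m\Sigma'\le5\tr\m\Sigma$, such that every estimator has matched error at least $\frac1{68K}$ with probability at least $1/3$ under one of the two scenes.
\end{corollary}
\begin{pf} See Appendix \ref{app:res}. \end{pf}

The bound \eqref{eq:Lbound} is doubly exponential in $\sqrt K$. No small parameter is hidden in the first scene: its noiseless data covariance is $\m X_\Omega\m X_\Omega^T$, where $\m X$ has $O(K)$ columns and entries in $\{0,\pm1\}$.

\section{Explicit Examples} \label{sec:examples}

\emph{Example 1.} The rate $L^{-1/2}$ is already lost with three sources. Take $N=5$, $m=1$, $\cT=\{\frac16,\frac12,\frac56\}$ and
\[
\m X=\begin{bmatrix}1&0&0&-1&0\\0&1&1&0&-1\end{bmatrix}^T .
\]
Both columns satisfy $x_{n+3}=-x_n$, so they lie in the range of $\m A$. Write a filter as $q=(\overline u,\overline b,b,u)$ with $|u|=1$. Then $\m H_q\m e_1=(\overline b,\overline u)^T$. Taking its determinants with the columns of $\m H_q\m X$ gives $\rho(q)\asymp|\Delta_1|+|\Delta_2|$, where
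\[
\Delta_1=\overline u^2-1+|b|^2,\qquad \Delta_2=2\operatorname{Re}(b\overline u)-\overline b^2 .
\]
If $\Delta_1=0$, then either $b=0$ and $u=\pm1$, which is the true filter, or $|b|^2=2$ and $u=\pm\ii$. In the latter case $\Delta_2=0$ would make $b$ real or imaginary. The two terms of $\Delta_2$ would then have moduli $0$ and $2$, or $2\sqrt2$ and $2$, which is impossible. So the scene is identifiable.

Near $(b,u)=(0,1)$ we have $|b|^2\le|\Delta_1|$ and $|\overline u^2-1|\le2|\Delta_1|$. On the other hand, $(b,u)=(\ii s,1)$ gives $\Delta_1=\Delta_2=s^2$. Hence $\mu=2$, and the local minimax rate is $L^{-1/4}$.

\emph{Example 2.} Take $K=432$ in Corollary \ref{cor:res}, so that $N=438$, $m=4$ and $\mu=16$. The local minimax rate is $L^{-1/32}$. At $\sigma=1$, even $7\times10^{27}$ snapshots do not guarantee localization to within $1/68$ of the spacing.

\section{Conclusion}

On a complete ULA, identifiability implies an error of order $\max\{\sigma,\sigma^2\}/\sqrt L$. We showed that no estimator has a locally uniform guarantee of this kind for all identifiable scenes once a sensor is lost. The error is raised to a power $1/\mu$, and the worst $\mu$ is $2^{\Theta(\sqrt K)}$. Our bounds on $\log\mu$ agree up to absolute factors. The leading constant, and the corresponding order for several failed sensors, remain open.

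\appendices

\section{Proof of Theorem \ref{thm:rate}} \label{app:rate}

\emph{A deterministic bound.} Suppose that $\frac12\m I\le\m\Gamma\le\frac32\m I$, that $(\cT_1,\m\Sigma_1)$ is admissible in \eqref{eq:fit}, and that
\begin{equation}
\norm{\m A_\Omega(\cT_1)\m\Sigma_1\m A_\Omega(\cT_1)^H-\m X_\Omega\m\Gamma\m X_\Omega^H}\le\epsilon. \label{eq:det}
\end{equation}
We claim that $\md(\cT_1,\cT)\le C\epsilon^{1/\mu}$.

The matrix $\m X_\Omega\m\Gamma\m X_\Omega^H$ has the same range as $\m X_\Omega$, and its pseudo-inverse is bounded uniformly in $\m\Gamma$. If $\epsilon=0$, identifiability forces $\cT_1=\cT$. This includes lists with repetitions, which can be completed to $K$ distinct frequencies in many ways. Since $(\cT_1,\m\Sigma_1,\m\Gamma)$ ranges over a compact set, $\cT_1$ lies in the neighborhood of Lemma \ref{lem:mu} whenever $\epsilon$ is small enough.

Multiply the difference in \eqref{eq:det} on the left by the projection orthogonal to the range of $\m A_\Omega(\cT_1)$, and on the right by $(\m X_\Omega\m\Gamma\m X_\Omega^H)^\dag\m X_\Omega$. This gives $\delta(\cT_1)\le C\epsilon$, and Lemma \ref{lem:mu} proves the claim for small $\epsilon$. For other $\epsilon$ it follows from $\md\le1/2$.

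\emph{The upper bound.} We may assume $\eta\le1$. Let the data come from $(\cT',\m G'\m G'^H)\in\cN_\eta$, and put $\m X'=\m A(\cT')\m G'$. Write $\frac1L\m S\m S^H=\m G'\m\Gamma\m G'^H$, where $\m\Gamma$ is the sample covariance of $L$ standard complex Gaussian vectors. Then $\bE\fro{\m\Gamma-\m I}^2=K^2/L$. As in \cite{yang}, consider
\[
\widetilde{\m E}=\tfrac1L\m Y\m Y^H-\m X'_\Omega\m\Gamma\m X_\Omega'^H-\sigma^2\m I .
\]
This is an average of $L$ independent centered matrices, each with second moment at most $C(\sigma^2+\sigma^4)$. By Markov's inequality, with probability at least $1-\alpha$ we have both $\norm{\m\Gamma-\m I}\le\frac12$ and $\|\widetilde{\m E}\|\le C\eta$.

On this event $(\cT',\m G'\m\Gamma\m G'^H,\sigma^2)$ is admissible, so the minimum of \eqref{eq:fit} is at most $\|\widetilde{\m E}\|$. Let $\m R_1$ be the signal covariance and $\widehat\tau$ the noise level of a minimizer. Then
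\[
\norm{\m R_1-\m X'_\Omega\m\Gamma\m X_\Omega'^H+(\widehat\tau-\sigma^2)\m I}\le2\|\widetilde{\m E}\| .
\]
Both signal covariances have smallest eigenvalue zero, because $|\Omega|>K$. Weyl's inequality gives $|\widehat\tau-\sigma^2|\le2\|\widetilde{\m E}\|$. Since $\fro{\m X'_\Omega-\m X_\Omega}\le\eta$, the minimizer satisfies \eqref{eq:det} with $\epsilon=C\eta$. So does $(\cT',\m G'\m\Gamma\m G'^H)$. The claim and the triangle inequality prove the first statement.

\emph{The lower bound.} Take $\cT'=\cT^{(s)}$ from Lemma \ref{lem:mu} and $\m G'=\m A_\Omega(\cT')^\dag\m X_\Omega$. Then $\m G'=\m G+O(s)$ and $\fro{\m X'_\Omega-\m X_\Omega}=\delta(\cT')\le Cs^\mu$. Let $\m R$ and $\m R'$ be the two data covariances, and let $\mathrm{KL}$ be the Kullback--Leibler divergence between the two laws of $\m Y$. Revealing the standard Gaussian vectors that generate the sources can only increase it. Hence
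\begin{equation}
\mathrm{KL}\le L\,\delta(\cT')^2/\sigma^2. \label{eq:KL}
\end{equation}
It is also at most the symmetrized divergence, which gives
\[
\mathrm{KL}\le L\tr\big(\m R^{-1}(\m R'-\m R)\m R'^{-1}(\m R'-\m R)\big)\le CL\,\delta(\cT')^2/\sigma^4 .
\]
Thus $\mathrm{KL}\le Cs^{2\mu}/\eta^2$. Choose $s$ to be a small multiple of $\eta^{1/\mu}$, so that $\mathrm{KL}\le1/8$ and $\delta(\cT')\le\eta/2$. By Pinsker's inequality, the total variation distance is at most $1/4$.

Perturb $\m G'$ slightly so that $\m\Sigma'=\m G'\m G'^H$ becomes positive definite, the scene remains in $\cN_\eta$, and the total variation distance is at most $1/3$. An estimate cannot be at distance less than $\frac12\md(\cT,\cT')$ from both frequency sets. The probabilities of an error at least this large therefore sum to at least $2/3$.

It remains to check identifiability of the second scene. Let $q'$ be its filter and $\m w'=\m H_{q'}\m e_m$. It suffices that the entries of $\m w'$ do not all have the same modulus, which holds for small $s$ if $\m w(0)$ has a zero entry. Indeed, $\m w'\ne\m0$ and $\m\Sigma'>\m0$ imply that the signal space is the $K$-dimensional range of $\m A_\Omega(\cT')$. Any other frequency set with zero misfit would have the same range. It would supply a point $\zeta$ on the unit circle, with $q'(\zeta)\ne0$, such that $(1,\zeta,\dots,\zeta^{N-1})^T-t\m e_m\in\ker\m H_{q'}$ for some $t$. By \eqref{eq:filter}, $\m w'$ would be proportional to $(1,\zeta,\dots,\zeta^{P-1})^T$, a contradiction.

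\section{Proof of Theorem \ref{thm:construct}} \label{app:construct}

Put $\mu=(d+1)^\ell$, and let $m=P-2$ until Step 5. We construct $\m X$ column by column. Let $q$ be the filter of an arbitrary frequency set, with $\operatorname{Re}q_0\ge0$, and let $\epsilon=\rho(q)$ for the final matrix $\m X$. We write $\approx$ for equality up to $O(\epsilon)$, uniformly in $q$. Both $\epsilon$ and the coefficients of $q$ are uniformly bounded.

\emph{Step 1: Two kinds of tests.} For a finitely supported real sequence $\xi=(\xi_j)_{j\in\mathbb Z}$, define
\[
y_p=\sum_j\xi_jq_{j+p},\qquad \m x(\xi)=(\xi_{n-P+1})_{n=0}^{N-1}.
\]
Then $\m H_q\m x(\xi)=(y_{P-1},\dots,y_0)^T$. Entries of $\xi$ that are left out of $\m x(\xi)$ do not affect this identity, since they multiply coefficients with indices outside $[0,K]$.

The \emph{product test} for $\xi$ adds the column $\m x(\xi)$ to $\m X$. By \eqref{eq:hole}, it enforces
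\begin{equation}
y_p\approx t\,q_{p-1},\qquad 0\le p\le P-1, \label{eq:prod}
\end{equation}
for some scalar $t$.

The \emph{zero test} for $\xi$ adds both $\m x(\xi)$ and $\m x(\xi')$, where $\xi'_j=\xi_{j-1}$. Besides \eqref{eq:prod}, it enforces $y_{p+1}\approx t'q_{p-1}$ for $0\le p\le P-1$. The two expressions for $y_1$ give $tq_0\approx t'q_{-1}=0$. The two expressions for $y_2$, which exist because $P\ge3$, give $t'q_0\approx tq_1$. As $|q_0|=1$, we get $t\approx t'\approx0$ and
\begin{equation}
y_p\approx0,\qquad 0\le p\le P. \label{eq:zero}
\end{equation}
Conversely, a test contributes to $\rho$ at most a constant times the violation of \eqref{eq:prod} or \eqref{eq:zero}.

\emph{Step 2: Registers.} Choose integer positions $o_0=0,o_1,\dots,o_J$ in $[0,K/2-2P]$, at mutual distances at least $2P$. Choose lengths $n_0=P-1$ and $1\le n_i\le P-1$. \emph{Register} $i$ is the polynomial
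\[
R_i(z)=\sum_{j=0}^{n_i-1}q_{o_i+j}z^j .
\]
A register of length one is called a scalar. The indices in $[0,K/2]$ that belong to no register form \emph{gaps}, each of length at least $P+1$. For every $j$ such that $[j,j+P]$ lies in a gap, we add the zero test for the unit impulse at $j$. Then $q_j\approx0$ throughout the gaps.

A \emph{combination} is a sum $\sum_ic_iz^{a_i}R_i(z)$ over some of the registers, with real $c_i$ and integers $0\le a_i\le P-1-n_i$. Let $\xi$ take the value $c_i$ at $o_i-a_i$ for each term, and zero elsewhere. An index within distance $P$ of $o_i$ is negative, in a gap, or in register $i$. Hence, for $-1\le p\le P$, $y_p$ is the coefficient of $z^p$ in the combination up to $O(\epsilon)$, and exactly so if the gaps vanish. We can therefore enforce two kinds of relations, each up to $O(\epsilon)$.
\begin{itemize}
\item[(a)] A combination equals $0$, or equals the constant $q_K$. Use the zero test for $\xi$. In the second case also set $\xi_K=-1$, which subtracts $q_K$ from $y_0$ and leaves $y_1,\dots,y_P$ unchanged.
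\item[(b)] A combination is a scalar multiple of $R_0$. Use the product test for the sequence $(\xi_{j+1})_j$.
\end{itemize}

\emph{Step 3: The system.} In both cases below, a relation of type (a) writes $R_0$ as $q_K$ followed by other registers. Its constant term gives $q_0\approx q_K=\overline{q_0}$, so $q_0\approx1$.

Suppose that a register $U$ of length $n$ appears in this relation as $z^aU$, with $a\ge1$. Let $u$ be a scalar, and let $W$ be a register of length $n$ or the constant zero. Take two new registers $V,V'$ of lengths $a-1$ and $P-1-a-n$, omitting any of length zero, and require
\begin{equation}
u+zV+z^aW+z^{a+n}V'\in\bC R_0. \label{eq:mult}
\end{equation}
The constant term shows that the multiple is $\approx u$. Thus \eqref{eq:mult} enforces $W\approx uU$, and it makes $V$ and $V'$ approximately $u$ times the other parts of $R_0$. The registers $V,V'$ occur nowhere else. We call \eqref{eq:mult} a \emph{multiplier}. In what follows $s_{\ell+1}$ denotes the constant zero.

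Under \eqref{eq:C1}, take scalars $u_{i,j}$ for $1\le i\le\ell$ and $1\le j\le d$. Write $s_i=u_{i,1}$ and $u_{i,d+1}=s_{i+1}$. Impose
\begin{equation}
R_0=q_K+\sum_{i=1}^\ell z^is_i,\qquad u_{i,j+1}=u_{i,j}s_i, \label{eq:sys1}
\end{equation}
using $\ell d$ multipliers. The first relation is allowed because $\ell\le P-2$. Here $J\le3\ell d$.

Under \eqref{eq:C2}, take scalars $s_i$ and registers $U_i,W_i$ of length $d$, for $1\le i\le\ell$. Impose
\begin{equation}
R_0=q_K+\sum_{i=1}^\ell z^{1+(i-1)d}U_i,\qquad W_i=s_iU_i,\qquad s_i+zW_i=U_i+z^ds_{i+1}, \label{eq:sys2}
\end{equation}
using $\ell$ multipliers. The linear relations are allowed because $\ell d\le P-2$. Comparing coefficients gives $U_i\approx\sum_{j=1}^ds_i^jz^{j-1}$. Here $J\le5\ell$.

In both cases $s_{i+1}\approx s_i^{d+1}$ for $1\le i\le\ell$, which is the chain \eqref{eq:chain}. In both cases $K\ge4P(J+3)$, so we may take $o_i=2Pi$. The impulses in each test are at distinct positions, so $\m X$ has entries in $\{0,\pm1\}$.

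\emph{Step 4: Identifiability and the exponent.} The polynomial $q^\circ=1+z^K$ passes all tests exactly, with all multiples $t,t'$ equal to zero. Hence $\m H_{q^\circ}\m X=\m0$, and $\m X=\m A\m G$ for some $\m G$ and the frequencies $f_k=\frac{2k-1}{2K}$. This defines the scene.

For an arbitrary filter $q$, the chain gives $s_1^\mu\approx0$. Moreover, $R_0-1$ and all other registers are $O(|s_1|+\epsilon)$, and the gaps are $O(\epsilon)$. The remaining coefficients of $q$ are determined by symmetry. Therefore
\begin{equation}
\norm{q-q^\circ}\le C\rho(q)^{1/\mu}. \label{eq:global}
\end{equation}
With Lemma \ref{lem:rho}, this proves identifiability and the first property in Lemma \ref{lem:mu}.

For the second property, define a symmetric polynomial $q^{(s)}$ as follows. Set $q_0=1$, set the gaps to zero, and put $s_i=s^{(d+1)^{i-1}}$ for $i\le\ell$. Put $u_{i,j}=s_i^j$ for $j\le d$ in the first case, and $U_i=\sum_{j=1}^ds_i^jz^{j-1}$, $W_i=s_iU_i$ in the second. Fill $R_0$ and the registers $V,V'$ as prescribed. Every relation holds exactly, except for the one containing $s_{\ell+1}$, which fails by $s^\mu$ in one coefficient. For small $s$, $q^{(s)}$ is a filter with $\|q^{(s)}-q^\circ\|\asymp s$ and $\rho(q^{(s)})\le Cs^\mu$. The exponent is thus exactly $\mu$. By \eqref{eq:hole}, $\m w(0)$ has a zero entry.

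\emph{Step 5: Other failed positions.} Reversing the array and conjugating the data preserves the frequencies and replaces $m$ by $N-1-m$. So assume $3P\le m\le K/2-2P$, and let $o=m-P+2$.

The interval $[2P,K/2-2P]$ contains $o$ and has length at least $2P(J+1)$. It therefore contains at least $J+1$ integers congruent to $o$ modulo $2P$. Place a new register $R_*$ of length $P-1$ at $o$, and place $R_1,\dots,R_J$ at others of these integers. Add the relation $R_*=\gamma R_0$, where $\gamma>0$ is small.

Let $\m X_0$ be the resulting matrix of tests, and let $\rho_0$ be the function \eqref{eq:rho} for $\m X_0$ and the position $P-2$. The estimates of Step 4 hold for $\rho_0$, now with
\[
q^\circ=1+\gamma z^o+\gamma z^{K-o}+z^K .
\]
For small $\gamma$ this is a filter, and its frequencies tend to the equispaced ones as $\gamma\to0$.

Put $\m X=[\m X_0,\m e_{P-2}]$, and let $\rho$ refer to $\m X$ and the position $m$. The vector $\m H_q\m e_{P-2}$ has norm at least one and lies within $\rho(q)$ of the span of $\m H_q\m e_m$. If $\rho(q)<1$, both vectors are nonzero and the projections onto their spans differ by at most $\rho(q)$ in norm. Hence $\rho_0\le C\rho$, an inequality that is trivial for $\rho\ge1$. So \eqref{eq:global} holds.

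For $q=q^{(s)}$ we have $\m H_q\m e_m=\gamma\m H_q\m e_{P-2}$, so $\rho(q^{(s)})=\rho_0(q^{(s)})\le Cs^\mu$. At $s=0$ this shows that $\m w(0)$ has a zero entry and that $\rho(q^\circ)=0$. After a change of row $m$, which leaves $\rho$ unchanged, $\m X$ has the form $\m A\m G$. It defines the required scene.

\section{Proof of Lemma \ref{lem:param}} \label{app:param}

\emph{Step 1: An interpolation basis.} Let $\m g_k^T$ be row $k$ of $\m G$. We construct an $r\times r$ polynomial matrix $\m B(z)$, with columns $\m b_j$, and integers $\kappa_j\ge\deg\m b_j$ such that
\begin{equation}
\m g_k^T\m B(z_k)=\m0\ \text{ for all }k,\qquad \det\m B(z)=\prod_{k=1}^K(z-z_k),\qquad \sum_j\kappa_j=K. \label{eq:basis}
\end{equation}
Start from $\m B=\m I$ and $\kappa_j=0$, and treat the nodes in turn. When $z_k$ is reached, $\m B(z_k)$ is invertible, so the numbers $\theta_j=\m g_k^T\m b_j(z_k)$ are not all zero. Among the $j$ with $\theta_j\ne0$, choose one with least $\kappa_j$. Subtract $(\theta_i/\theta_j)\m b_j$ from $\m b_i$ for $i\ne j$. Then multiply $\m b_j$ by $z-z_k$ and increase $\kappa_j$ by one. This keeps the degree bounds and the earlier conditions, and it establishes the condition at $z_k$.

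The reversed matrix $\widetilde{\m B}(z)=\m B(1/z)\diag(z^{\kappa_j})$ is polynomial, with the same degree bounds and with determinant $\prod_k(1-z_kz)$. Both determinants have only simple zeros. Hence $\m B$ and $\widetilde{\m B}$ have rank at least $r-1$ everywhere.

Let $\cJ=\{j:\kappa_j\le P/2\}$. By \eqref{eq:basis}, fewer than $2K/P$ indices lie outside $\cJ$, so
\begin{equation}
r-|\cJ|+1\le D. \label{eq:count}
\end{equation}
If $|\cJ|\le1$, then $r\le D$ and we take $\m M=\m I$. Assume from now on that $|\cJ|\ge2$.

\emph{Step 2: Approximate annihilation.} For a $P\times r$ matrix $\m W$ and a vector polynomial $\m h(z)=\sum_{p<P}\m h_pz^p$, put $\langle\m W,\m h\rangle=\sum_{p,i}W_{pi}(\m h_p)_i$. If $\m W=\m A_P\diag(\m u)\m G$, this equals $\sum_ku_k\m g_k^T\m h(z_k)$. It vanishes for $\m h=z^a\m b_j$ with $0\le a\le P-1-\kappa_j$.

Let $\pi_j=\m t^T\m b_j$, and let $\m w$ act on scalar polynomials by $\m w(\sum_pc_pz^p)=\sum_pw_pc_p$. Since $\m w\m t^T$ is within $\epsilon$ of $\cL$,
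\begin{equation}
|\m w(z^a\pi_j)|\le C\epsilon,\qquad j\in\cJ,\quad 0\le a\le P-1-\kappa_j. \label{eq:annih}
\end{equation}

\emph{Step 3: An approximate common zero.} Regard $\pi_j$ as a binary form of degree $\kappa_j$, and $\m w$ as a functional on binary forms of degree $P-1$. Let
\[
\omega=\min_{\m\xi\in\bC^2,\ \|\m\xi\|_\infty=1}\ \max_{j\in\cJ}|\pi_j(\m\xi)| .
\]
We show that $\omega^P\le C\epsilon$, and we may assume $\omega>0$. Put $n_1=\lfloor P/2\rfloor$ and $n_2=\lceil P/2\rceil$. For $n\ge n_1$, let $\mathcal F_n$ be the list of all monomial multiples of degree $n$ of the forms $\pi_j$, $j\in\cJ$. At each $\m\xi$ with $\|\m\xi\|_\infty=1$, some member of $\mathcal F_n$ has modulus at least $\omega$.

Choose $\phi\in\mathcal F_{n_1}$ with $|\phi(1,1)|\ge\omega$, and factor it as
\[
\phi(\m\xi)=\phi_0\prod_{i=1}^{n_1}\det[\m\xi,\m\xi_i],\qquad \|\m\xi_i\|_\infty=1 .
\]
Then $|\phi_0|\ge2^{-n_1}\omega$. Next choose a linear combination $\psi$ of $\mathcal F_{n_2}$, with coefficients in the unit disc, such that $|\psi(\m\xi_i)|\ge\omega/(2n_1)$ for all $i$. It exists because, for independent uniform coefficients, each of these $n_1$ inequalities fails with probability at most $(2n_1)^{-2}$.

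By the product formula for the resultant, the determinant of the $P\times P$ Sylvester matrix of $\phi$ and $\psi$ has modulus
\[
|\phi_0|^{n_2}\prod_{i=1}^{n_1}|\psi(\m\xi_i)|\ge c\,\omega^P .
\]
The rows of this matrix are bounded linear combinations of members of $\mathcal F_{P-1}$. So its entries are bounded, and by \eqref{eq:annih} it maps the unit vector $\m w$ to a vector of norm $O(\epsilon)$. Its determinant is therefore $O(\epsilon)$, as required.

\emph{Step 4: Solving for $\m t$.} Up to a unimodular factor, a minimizing $\m\xi$ equals $(\zeta,1)$ or $(1,\zeta)$ with $|\zeta|\le1$. Thus $\|\m t^T\m B'(\zeta)\|\le C\epsilon^{1/P}$, where $\m B'$ consists of the columns indexed by $\cJ$ of either $\m B$ or $\widetilde{\m B}$.

By Step 1, $\m B'$ has a nonzero minor of order $|\cJ|-1$ at each point. For each of the two choices of $\m B'$, cover the closed unit disc by finitely many closed squares, on each of which one such minor never vanishes. Fix a square containing $\zeta$. After a permutation of rows, the columns used by its minor consist of an invertible block $\m B_1$ above a block $\m B_2$. Split $\m t$ accordingly. Then $\m B_1^T\m t_1+\m B_2^T\m t_2=O(\epsilon^{1/P})$ at $\zeta$, and $\m B_1^{-1}$ is bounded on the square. The desired estimate follows with
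\[
\m M=\begin{bmatrix}-\adj(\m B_1^T)\m B_2^T\\ (\det\m B_1)\m I\end{bmatrix},\qquad \m\lambda=\frac{\m t_2}{\det\m B_1(\zeta)} .
\]
The matrix $\m M$ has full column rank on the square, and at most $D$ columns by \eqref{eq:count}. By Cramer's rule, its nonzero entries are minors of $\m B'$ up to sign. They have degree at most $\sum_j\kappa_j=K$.

\section{Proof of Lemma \ref{lem:loj}} \label{app:loj}

The degree of a complex affine algebraic set will mean the sum of the degrees of its irreducible components. We use three standard facts.
\begin{itemize}
\item The degree of an intersection is at most the product of the degrees, and the closure of a linear image has degree at most that of the original set \cite{heintz}.
\item Embed $\bC^{n_1}\times\bC^{n_2}\times\bC^{n_3}$ by all monomials of degrees at most $d_1,d_2,d_3\ge1$ in the three groups. The image is an affine part of a Segre--Veronese variety and has degree $\frac{(n_1+n_2+n_3)!}{n_1!\,n_2!\,n_3!}d_1^{n_1}d_2^{n_2}d_3^{n_3}$ \cite{fulton}.
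\item A complex polynomial has finitely many critical values, being constant on each irreducible component of its critical set.
\end{itemize}

Assume $a\le b$. For $\tau\ne0$ in the range of $s$, let $\varphi(\tau)>0$ be the minimum of $F$ on the slice $s=\tau$ of the box. At a minimizer, each variable other than $s$ is at an endpoint of its interval or has vanishing partial derivative. The minimizer thus solves one of finitely many systems, each having one such equation for every variable other than $s$. These systems do not depend on $\tau$.

Fix one system. Adjoin a variable $\varphi$ and the equation $\varphi=F$, and consider all complex solutions. Embed the original variables by the monomials of degrees at most $(2K,2,1)$. In the new coordinates, the equations belonging to the third group are linear. The others, at most $a+3$ in number, have degree at most two. The embedded solution set therefore has degree at most
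\[
2^{a+3}\,\frac{(a+b+2)!}{2\,a!\,b!}\,(2K)^2\,2^a\le\nu .
\]

Project this set to the $(s,\varphi)$ plane. For each fixed $s$, the possible $\varphi$ are critical values of the restriction of $F$ to an affine subspace, so there are finitely many. The closure of the image consequently consists of curves and points, of total degree at most $\nu$. It lies in the zero set of a nonzero polynomial of degree at most $\nu$. Write this polynomial as
\[
\varphi^j\big(\Pi_0(s)+\varphi\,\Pi_1(s,\varphi)\big),\qquad \Pi_0\not\equiv0 .
\]
If a minimizer for $\tau$ solves the chosen system, then $\varphi(\tau)>0$ implies $|\Pi_0(\tau)|\le C\varphi(\tau)$. For small $|\tau|$ we have $|\Pi_0(\tau)|\ge c|\tau|^\nu$. As there are finitely many systems, the lemma follows for small $|s|$. On the rest of the box it follows by compactness.

\section{Proof of Theorem \ref{thm:upper}} \label{app:upper}

By Lemma \ref{lem:mu}, $\cH$ has a real-linear left inverse $\cH^+$ with values in $\cV$, and $\m w(0)\ne\m0$. For $\m y\in\bC^P$ and $\m t\in\bC^r$, where $r$ is the number of columns of $\m G$, define
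\[
\Phi(\m y,\m t)=\Big(\m y\m t^T-\cH\cH^+(\m y\m t^T),\ \ \m y-\m w\big(\cH^+(\m y\m t^T)\big)\Big).
\]
For each pair $(\cZ,\m M)$ of Lemma \ref{lem:param}, let $F(\zeta,\m\lambda,\m y)$ be the sum of the squared moduli of the entries of $\Phi(\m y,\m M(\zeta)\m\lambda)$. This is a real polynomial in three groups of $2$, at most $2D$, and $2P$ real variables. Its degrees in these groups are at most $2K$, $2$ and $2$.

Consider a box in which $\zeta\in\cZ$, $\m\lambda$ is near zero, and $\m y$ is near $\m w(0)$ and nonzero. At a zero of $F$ in this box, put $\m t=\m M(\zeta)\m\lambda$ and $v=\cH^+(\m y\m t^T)$. Then $v$ is small and $\cH v=\m y\m t^T=\m w(v)\m t^T$. By \eqref{eq:local} and identifiability, $v=0$. Hence $\m t=\m0$ and $\m\lambda=\m0$. Applying Lemma \ref{lem:loj} to each real coordinate of $\m\lambda$ gives
\begin{equation}
F\ge c\norm{\m\lambda}^\nu \label{eq:Flow}
\end{equation}
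on the box, where $\nu$ is given by \eqref{eq:nu} with $a=2D$ and $b=2P$.

Now let $v\in\cV$ be small and nonzero. Put $\m y=\m w(v)$, let $\m t$ attain the minimum in \eqref{eq:local}, and let $\epsilon$ be that minimum. We show that $\epsilon\ge c\norm v^{P\nu/2}$. Fix a small constant $c_0>0$. If $\epsilon\ge c_0\norm v$, there is nothing to prove.

Otherwise $\norm{\m t}\asymp\norm v$, because $\cH$ is injective and $\norm{\m y}\asymp1$. Since $\cH v\in\cL$, Lemma \ref{lem:param} applies to the normalized vectors $\m y$ and $\m t$. After rescaling, it gives $\zeta$ and $\m\lambda$ with
\[
\norm{\m t-\m M(\zeta)\m\lambda}\le C\norm{\m t}\big(\epsilon/\norm{\m t}\big)^{1/P}.
\]
The right side is at most $C\epsilon^{1/P}$. It is also at most $\frac12\norm{\m t}$ if $c_0$ is small enough. Therefore $\norm{\m\lambda}\asymp\norm v$, and $(\zeta,\m\lambda,\m y)$ lies in the box when $v$ is small.

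We have $\cH^+(\m y\m t^T)=v+O(\epsilon)$, so $\Phi(\m y,\m t)=O(\epsilon)$ and $F(\zeta,\m\lambda,\m y)\le C\epsilon^{2/P}$. Comparison with \eqref{eq:Flow} gives $\epsilon\ge c\norm v^{P\nu/2}$. Thus $\mu\le P\nu/2$, which is \eqref{eq:upper}.

\section{Proof of Corollary \ref{cor:res}} \label{app:res}

Use the system \eqref{eq:sys1} with $d=1$, and let $q=q^{(s)}$ with $s=1/8$. Then $\sum_is_i\le1/7$. For $0<j\le K/2$, the nonzero coefficients $q_j$ are two copies of each $s_i$ and the products $s_is_{i'}$ with $i\ne i'$. Their sum is at most $\frac27+\frac1{49}<\frac13$.

\emph{The frequencies.} The real function $h(f)=\frac12e^{-\ii\pi Kf}q(e^{\ii2\pi f})$ differs from $\cos(\pi Kf)$ by less than $1/3$. So it has a zero $f'_k$ in each interval $\big(\frac{k-1}K,\frac kK\big)$, and
\[
|f'_k-f_k|\le\frac{\arcsin(1/3)}{\pi K}<\frac1{9K}.
\]
Thus $q$ is the filter of a set $\cT'$ with separation at least $\frac7{9K}$.

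Since $z_k^K=-1$, Parseval's identity gives $\frac1K\sum_k|q(z_k)|^2=\sum_{0<j<K}q_j^2\ge4s^2$. Hence $|h(f_k)|\ge1/8$ for some $k$. Bernstein's inequality gives $|h'|\le4\pi K/3$, and therefore
\[
\md(\cT',\cT)\ge\frac{3}{32\pi K}>\frac1{34K}.
\]

\emph{The divergence.} Only the last multiplier is violated, and in a single entry, so $\rho(q)\le8^{-\mu}$. The first $P$ columns of $\m H_q$ differ from the identity by at most $1/7$ in norm. Lemma \ref{lem:rho} gives $\delta(\cT')\le\frac76\,8^{-\mu}$. Let $\m G'$ attain the minimum in \eqref{eq:delta}. By \eqref{eq:KL} and \eqref{eq:Lbound}, $\mathrm{KL}\le\frac{49}{36\cdot11}<\frac18$.

Put $\m\Sigma'=\m G'\m G'^H+\tau\m I$ with $\tau>0$ small. The two-point argument of Appendix \ref{app:rate} gives the error bound. The last paragraph of that appendix also gives identifiability, because the vector \eqref{eq:hole} has both a unit entry and a zero entry.

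\emph{The power.} Restrict $\m A(\cT)$ and $\m A(\cT')$ to the last $K$ sensors, all of which work. Center the row index $n$ by unimodular column factors, so that $|n|\le K/2$. The first matrix is $\sqrt K$ times a unitary matrix. Expanding $e^{\ii2\pi n(f'_k-f_k)}$ in a power series shows that the second differs from it by at most $(e^{\pi/9}-1)\sqrt K<\sqrt K/2$ in norm. Therefore
\[
\fro{\m G'}\le2\fro{\m G}+2\delta(\cT')/\sqrt K .
\]
These $K$ rows of $\m X$ form a nonzero integer matrix, so $\sqrt K\fro{\m G}\ge1$. As $\mu\ge2$, we obtain $\fro{\m G'}\le2.04\fro{\m G}$. Hence $\tr\m\Sigma'\le5\tr\m\Sigma$ for small $\tau$.

\end{document}
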